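# Optimal Rate of Porter–Thomas Relaxation for the Chiral States of a Brownian Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chiral Brownian ensemble describes a chiral Hermitian matrix under a Gaussian perturbation that respects its symmetry. We determine how closely its zero modes can obey Gaussian statistics. The matrices are real or complex with at least one zero mode, and the fixed initial matrix, the size and the perturbation strength are arbitrary. The answer depends on an explicit effective number $d$ of initial levels. The largest total variation distance between a normalized local intensity and the Porter–Thomas law always lies between two absolute multiples of $1/d$. It equals $\kappa_\beta/d+O(d^{-3/2})$, with $\kappa_1\approx0.350$ and $\kappa_2\approx0.310$. We also obtain matching upper and lower bounds for the joint law of any number of components along the lowest initial modes. For complex matrices we express the whole state exactly through one Gaussian vector. An example shows that no evolution equation for the intensity distribution with purely spectral coefficients can be exact for all initial conditions.

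## I. Introduction

A chiral Hamiltonian whose two sublattices differ in size has eigenstates pinned at zero energy. These chiral states occur in bipartite lattices and in Dirac operators with a non-zero index. In the stationary ensembles, labelled by $\beta=1$ for real and $\beta=2$ for complex matrices, such a state is a uniformly distributed vector. For large matrices its intensities follow the Porter–Thomas law [2]. A chirality preserving Brownian motion drives any initial matrix towards these ensembles. The chiral states keep their energy during this motion but change their shape.

This evolution was studied by Shukla [1]. After approximately decoupling the chiral states from the other eigenpairs, Ref. [1] arrives at a closed diffusion equation for their intensity distribution, with one parameter built from the spectrum. It also concludes that different chiral states are independent and that they are neither localized nor extended. This raises the question of how accurate a universal description can be when the initial matrix is arbitrary.

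Rigorous results on eigenvectors under matrix Brownian motion [4–6] give upper bounds on the distance from Gaussian statistics, under regularity assumptions on the initial matrix. Matching lower bounds are classical for a uniformly distributed vector [3]. We are not aware of a bound from either side that covers all initial conditions.

For the chiral states we prove both. Our assumptions are that the perturbation has independent, identically distributed Gaussian entries, that $\beta=1$ or $2$, and that the state is chosen uniformly in the zero-energy space. The main results are eqs. (10) and (14), and their lower bounds hold for every initial matrix.

Section II defines the ensemble and the parameter $d$. Section III gives the joint probability density function (JPDF) of the components of a chiral state, from which section IV derives the fluctuation measures. Examples follow in section V, and section VI relates the results and methods to earlier work. Section VII concludes, and the longer derivations are in the appendices.

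## II. Chiral states of a perturbed matrix

### A. Ensemble and its zero modes

Consider

$$H=\begin{pmatrix}0&C\\ C^\dagger&0\end{pmatrix},\tag{1}$$

where $C$ is an $N\times n$ matrix, $n=N+\nu$ and $\nu\ge1$. Its entries lie in $\mathbb F=\mathbb R$ for $\beta=1$ and in $\mathbb F=\mathbb C$ for $\beta=2$. Up to a scalar factor, which does not affect the eigenvectors, the Brownian ensemble is

$$C=C_0+\sqrt t\,G .\tag{2}$$

Here $C_0$ is any fixed matrix and $t>0$. In the notation of Ref. [1], $t=\beta v^2(e^{2\gamma Y}-1)/\gamma$. The symbols $G$ and $g$ always denote a matrix and a vector with independent centred Gaussian entries of mean square modulus one, circular if $\beta=2$. For a random initial matrix independent of $G$, our results hold conditionally on $C_0$.

The chiral states are the vectors $(0,z)$ with $Cz=0$. Almost surely $\ker C$ has dimension $\nu$, and we take $z$ to be a uniformly chosen unit vector in it. For $\nu=1$ this only randomizes a sign or phase.

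### B. Effective number of levels

Let $W=C_0^\dagger C_0/t$ have eigenvalues $0=w_1\le\dots\le w_n$. Define $\eta>0$ as the unique solution of

$$\sum_{j=1}^n\frac1{w_j+\eta}=1,\tag{3}$$

and put

$$R=(W+\eta)^{-1},\quad \rho=\eta R,\quad \rho_j=\frac{\eta}{w_j+\eta},\quad d_k=\sum_{j\le k}\rho_j^2,\quad d=d_n .\tag{4}$$

Then $0<\rho_j\le\rho_1=1$ and $\nu\le d\le\eta\le n$. Eq. (3) shows that $t\eta$ increases with $t$. Hence $d$ grows from $\dim\ker C_0$ at $t=0$ to $n$ at $t=\infty$.

Below, $\langle\cdot\rangle$ is the ensemble average and TV is the total variation distance. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute unless a dependence is indicated. In particular they do not depend on $C_0$, $t$, $N$ or $\nu$.

## III. Strength JPDF

### A. Exact distribution

Append $\nu-1$ zero rows to $C_0$ and fresh Gaussian rows to $G$. This leaves $W$ unchanged and cuts $\ker C$ down to a uniformly chosen line inside it. In studying $z$ we may therefore assume that $C$ has $n-1$ rows.

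Let $\mu_p$ be the law of $z$ when the ensemble is reweighted by $\det(CC^\dagger)^{p/2}$, so that $\mu_0$ is the law we want. Let $\mathcal B(\mathrm dz)\propto e^{-\beta z^\dagger Wz/2}\,\mathrm dz$ be the Bingham probability measure on the unit sphere. Appendix A shows that, for $p\ge0$,

$$\mu_p(\mathrm dz)\;\propto\;\mathcal B(\mathrm dz)\int|z'^\dagger z|^{p+\beta}\,\mu_{p+\beta}(\mathrm dz').\tag{5}$$

For complex matrices the distribution can be given in closed form.

**Exact law.** *For $\beta=2$ and all $C_0,t,N,\nu$,*

$$z\overset{\text{law}}{=}(W+s)^{-1/2}g,\qquad\text{where } s>0\text{ solves }\; g^\dagger(W+s)^{-1}g=1 .\tag{6}$$

The root $s$ exists and is unique almost surely, because $W$ has a kernel. Eq. (3) is the same normalization condition with the left side replaced by its mean. The derivation is also in appendix A.

### B. Expansion around the Gaussian law

Regard $\xi=\sqrt\beta\,R^{-1/2}z$ as a vector in $\mathbb R^{\beta n}$. Write tr for the trace on this real space, and let $D=\operatorname{tr}\rho^2=\beta d$. For an $\mathbb F$-linear orthogonal projection $\Pi$ of any rank, define

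$$y=\Pi\xi,\quad \tau=1+\operatorname{tr}(\Pi\rho^2),\quad \varepsilon=\tau/D,\quad a(y)=y^T\rho y-\operatorname{tr}(\Pi\rho).\tag{7}$$

Let $\mathcal G$ be the standard normal law on the range of $\Pi$, and let $\|\cdot\|_p$ be the $L^p(\mathcal G)$ norm.

**Expansion.** *There is an absolute $\varepsilon_0>0$ such that, for $\beta=1,2$ and $\varepsilon\le\varepsilon_0$, the density of $y$ relative to $\mathcal G$ is*

$$f=1-\frac{a^2}{4D}+P+E,\qquad \|P\|_2\lesssim\varepsilon,\quad \|E\|_2\lesssim\varepsilon^{3/2},\tag{8}$$

*where $P$ is a polynomial of degree at most two.*

This is proved in appendices B and C. We shall often use the following fact [12]: for Gaussian polynomials of degree at most four, the $L^p$ norms with $1\le p<\infty$ are equivalent, with constants independent of the dimension. Since $\|a\|_2^2\le2\tau$, it gives $\|f-1\|_2\lesssim\varepsilon$.

## IV. Eigenfunction fluctuation measures

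### A. Joint distribution of the components

**Joint law.** *For $\beta=1,2$, all $C_0,t,N,\nu$, and every fixed $n\times k$ matrix $X$,*

$$\mathrm{TV}\big(X^\dagger z,\;X^\dagger R^{1/2}g\big)\lesssim k/d .\tag{9}$$

*If the columns of $X$ are orthonormal eigenvectors of $W$ for $w_1,\dots,w_k$, then for every $1\le k\le n$,*

$$\mathrm{TV}\big(X^\dagger z,\;X^\dagger R^{1/2}g\big)\asymp d_k/d .\tag{10}$$

Thus any $o(d)$ components are asymptotically jointly Gaussian. The lowest $k$ components approach the Gaussian law with covariance $X^\dagger RX$ if and only if $d_k/d\to0$.

For the upper bounds, let $\Pi$ project on the columns of $R^{1/2}X$, so that $X^\dagger z$ is a function of $y$. The distance is $O(\varepsilon)$, by eq. (8) if $\varepsilon\le\varepsilon_0$ and trivially otherwise. In general $\varepsilon\le2k/d$. In the setting of eq. (10), $d_k/d\le\varepsilon\le2d_k/d$.

For the lower bound, $X^\dagger z$ determines $y$, so the distance is $\frac12\|f-1\|_1$. In the $\beta k$ real eigencoordinates we have $a=\sum_i\rho_i\,\mathrm{He}_2(y_i)$, where $\mathrm{He}_m$ are the Hermite polynomials. The part of $a^2$ orthogonal to all polynomials of degree at most three is

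$$\sum_i\rho_i^2\,\mathrm{He}_4(y_i)+2\sum_{i<j}\rho_i\rho_j\,\mathrm{He}_2(y_i)\,\mathrm{He}_2(y_j).$$

Its squared norm is $24\sum_i\rho_i^4+16\sum_{i<j}\rho_i^2\rho_j^2\ge8(\beta d_k)^2$, and $P$ cannot cancel it. Equivalence of norms therefore gives $\|P-a^2/4D\|_1\gtrsim d_k/d$. This dominates $\|E\|_1$ when $d_k/d\le\alpha$, for a small absolute $\alpha$.

Suppose next that $d_k/d>\alpha$ and $d\ge2/\alpha$. The increments of $d_k$ are at most one, so some $k'<k$ has $\alpha/2\le d_{k'}/d\le\alpha$. Discarding components cannot increase the distance, and the bound follows. Finally, if $d<2/\alpha$, appendix E shows that the first component alone is at a distance $\gtrsim1$.

### B. Local intensity

For a fixed vector $x\ne0$, define

$$u=\frac{|x^\dagger z|^2}{\langle|x^\dagger z|^2\rangle},\qquad b_x=\eta\,\frac{x^\dagger R^2x}{x^\dagger Rx}\in(0,1].\tag{11}$$

Note that $b_x=1$ for $x\in\ker C_0$. Let $p_\beta(u)\propto u^{\beta/2-1}e^{-\beta u/2}$ be the Porter–Thomas density, and let $\delta(x)$ be the total variation distance of $u$ from it. By appendix D, the density of $u$ is

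$$p_\beta(u)\Big[1-\frac{\beta b_x^2}{4d}L(u)\Big],\qquad L(u)=u^2-\Big(1+\frac2\beta\Big)(2u-1),\tag{12}$$

up to an error $O(d^{-3/2})$ in $L^1$. Hence

$$\delta(x)=\kappa_\beta\frac{b_x^2}{d}+O(d^{-3/2}),\qquad \kappa_\beta=\frac\beta8\int_0^\infty|L|\,p_\beta\,\mathrm du .\tag{13}$$

Numerically $\kappa_1\approx0.350$ and $\kappa_2\approx0.310$. Combining eq. (13) for large $d$ with appendix E for bounded $d$ gives the following.

**Optimal rate.** *For $\beta=1,2$ and all $C_0,t,N,\nu$, the quantity $\delta_*=\sup_x\delta(x)$ satisfies*

$$\delta_*\asymp\frac1d,\qquad \delta_*=\frac{\kappa_\beta}{d}+O(d^{-3/2}).\tag{14}$$

*The lower bound holds at every non-zero $x\in\ker C_0$.*

Porter–Thomas statistics therefore sets in uniformly in $x$ if and only if $d\to\infty$. No choice of initial matrix improves the order or the leading constant.

### C. Moments and inverse participation ratio

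When $d$ exceeds an absolute constant, appendix D also gives

$$\langle u^2\rangle=\Big(1+\frac2\beta\Big)\Big[1-\frac{2b_x^2}{\beta d}+O(d^{-3/2})\Big].\tag{15}$$

For $\nu\ge2$, let $z^{(1)},\dots,z^{(\nu)}$ be a uniformly chosen orthonormal basis of $\ker C$. The vector with entries $x^\dagger z^{(i)}$ is isotropic, so its fourth moments are proportional to the Gaussian ones. The normalized intensities of two distinct chiral states therefore satisfy

$$\langle u^{(1)}u^{(2)}\rangle=\frac{\langle u^2\rangle}{1+2/\beta}=1-\frac{2b_x^2}{\beta d}+O(d^{-3/2}).\tag{16}$$

The independence found in Ref. [1] thus fails at order $1/d$ on the initial zero modes.

For large $d$, eq. (8) and the Cauchy–Schwarz inequality also give the generalized inverse participation ratios in any fixed basis:

$$I_m=\sum_j\langle|z_j|^{2m}\rangle=\big[1+O_m(1/d)\big]\Big(\int u^mp_\beta\,\mathrm du\Big)\sum_jR_{jj}^m .\tag{17}$$

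As $t\to\infty$ we have $R\to1/n$ and $I_m\asymp_m n^{1-m}$. The stationary state is extended, and the size independent value of $I_m$ obtained in Ref. [1] does not apply to it.

## V. Role of the initial condition

### A. Earliest onset of Porter–Thomas statistics

Let $C_0$ have full rank $N$, with singular values $e_j$. Put $\Lambda=t\sum_je_j^{-2}$, a parameter of the type used in Ref. [1], here evaluated on the initial spectrum. Eq. (3) gives $1\le\nu/\eta+\Lambda$. Since $d\le\eta$, eq. (14) implies

$$\delta_*\gtrsim\frac{1-\Lambda}{\nu}\qquad\text{for }\Lambda<1 .\tag{18}$$

The threshold $\Lambda=1$ is optimal. If all $e_j$ are equal and $\Lambda>1$, then $\eta\ge N(1-1/\Lambda)$ and $d\ge N(1-1/\Lambda)^2$, so $\delta_*\to0$ as $N\to\infty$.

On the other hand, no value of $\Lambda$ guarantees relaxation. Take one arbitrarily small $e_j$, and let the others contribute at most $1/2$ to $\Lambda$. Then $d\le\eta\le2(\nu+1)$, however large $\Lambda$ is.

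### B. Equal spectra with different chiral states

Take $\nu=1$ and $e_j=j\Delta$, and let $\Lambda_e=t/\Delta^2$. Suppose $\Lambda_e\to\infty$ and $\Lambda_e/N\to0$. The summands in eqs. (3) and (4) are monotone, so the sums may be replaced by integrals. This gives

$$\eta\sim\frac{\pi^2\Lambda_e}{4},\qquad d\sim\frac{\pi^2\Lambda_e}{8},\qquad \delta_*\sim\frac{8\kappa_\beta}{\pi^2\Lambda_e}.\tag{19}$$

Now let $N$ be a power of two, and let $O$ be an orthogonal matrix with entries $\pm N^{-1/2}$. Compare the initial matrices $(0\,|\operatorname{diag}e_j)$ and $(0\,|\operatorname{diag}(e_j)\,O)$. They have the same initial chiral state, and their eigenvalue processes have the same law.

The sum $\sum_jR_{jj}^2$ equals $d/\eta^2$ for the first matrix and $\eta^{-2}+(1-1/\eta)^2/N$ for the second. At $\Lambda_e=\sqrt N$, eq. (17) gives respectively

$$I_2\asymp N^{-1/2}\qquad\text{and}\qquad I_2\asymp N^{-1}.\tag{20}$$

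The intensity distribution is therefore not determined by its initial value and the spectral statistics. In particular, the closed equation of Ref. [1] cannot be repaired by another spectral choice of its parameter.

### C. A critical chiral state

Let $\beta=2$, and let all $N$ non-zero $w_j$ equal $w$. Denote by $F$ the weight of $z$ on $\ker C_0$. Eq. (6) gives $F=\Gamma_\nu/s$ and $1-F=\Gamma_N/(w+s)$, with independent gamma variables of shapes $\nu$ and $N$. Eliminating $s$, we obtain

$$wF^2-(w-\Gamma_\nu-\Gamma_N)F-\Gamma_\nu=0 .$$

For fixed $\nu$ and $w=N+\theta\sqrt N$, the central limit theorem then gives

$$\sqrt N\,F\;\longrightarrow\;\tfrac12\Big(\zeta+\sqrt{\zeta^2+4\Gamma_\nu}\Big)\quad\text{in law},\tag{21}$$

where $\zeta$ is normal with mean $\theta$ and variance one, independent of $\Gamma_\nu$. An intermediate state of the kind anticipated in Ref. [1] thus occurs in a window of width $N^{-1/2}$ around $\Lambda=1$.

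## VI. Connections

### A. Uniformly distributed vectors

For $C_0=0$ we have $d_k/d=k/n$, and eq. (10) reduces to the order found by Diaconis and Freedman [3]. Eq. (10) extends their theorem to every initial matrix. Gaussian limits for the null vector of a centred matrix with independent non-Gaussian entries were proved by Nguyen and Vu [7].

### B. Non-chiral Brownian ensembles

The eigenvector moment flow [4] gives Gaussian limits for regular initial data. A variance profile of resolvent type, like our $R$, was derived for the Rosenzweig–Porter model and proved for deformed Wigner matrices [5].

For smooth generalized Wigner matrices, Benigni and Lopatto [6] obtain a Kolmogorov error $N^{-1/2+o(1)}$ for a fixed number of projections. They also obtain joint normality of $N^{1/4-\epsilon}$ entries of an eigenvector. These works treat non-Gaussian entries and other energies, which we do not. For the chiral states, eqs. (9)–(14) need no regularity, hold in total variation, and are optimal.

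### C. Partial Schur decompositions

The change of variables in appendix A goes back to Edelman, Kostlan and Shub [8]. The resulting product of a Gaussian weight on the sphere and an averaged determinant underlies the methods closest to ours. It has been analysed under local law hypotheses by Dubova, Yang, Yau and Yin and by Osman [9]. Exact formulas for deformed and coupled Ginibre matrices are due to Fyodorov and to Disertori and Fyodorov [10].

The determinant average (A2) is standard in that literature, as is the view of $\mathcal B$ as a conditioned Gaussian [11]. The additional step here is to apply eq. (5) twice. This controls the determinant without evaluating it and so removes the hypotheses on $C_0$. To our knowledge, eq. (6) and the lower bounds for general $C_0$ are also new.

### D. Disordered conductors

Eq. (12) has the form of the correction to the Porter–Thomas law in a weakly disordered metal, found by Fyodorov and Mirlin [13]. The number $d$ plays the part of the conductance, but the sign is opposite. For the chiral state, normalization suppresses large intensities.

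## VII. Conclusion

For real and complex chiral Brownian ensembles with any fixed initial matrix, the distance of a chiral state from Porter–Thomas statistics is of exact order $1/d$, with a universal leading constant. A single spectral number therefore fixes the accuracy of the Porter–Thomas law. The intensity profile needs more information, namely the matrix $R$.

We have not treated quaternion matrices, non-Gaussian perturbations, or the variance profiles of multi-parametric ensembles. It also remains open whether eq. (6) has a real analogue, and whether a two-sided bound free of assumptions holds at non-zero energy.

## Appendix A: Derivation of eqs. (5) and (6)

Rescale so that $t=1$. Let $Q_z$ be an $n\times(n-1)$ matrix whose columns form an orthonormal basis of $z^\perp$. A matrix with null vector $z$ can be written $C=BQ_z^\dagger$ with $B$ square.

Differentiating $Cz=0$ gives $(\mathrm dC)z=-BQ_z^\dagger\,\mathrm dz$. Also, $(\mathrm dC)Q_z$ equals $\mathrm dB$ up to terms in $\mathrm dz$. Lebesgue measure therefore becomes a constant times $|\det B|^\beta\,\mathrm dB\,\mathrm dz$. Moreover,

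$$\|C-C_0\|_{\rm HS}^2=z^\dagger Wz+\|B-C_0Q_z\|_{\rm HS}^2,\qquad \det(CC^\dagger)=|\det B|^2 .$$

Integrating over $B$, we obtain

$$\mu_p(\mathrm dz)\propto\mathcal B(\mathrm dz)\,\big\langle|\det(C_0Q_z+G)|^{p+\beta}\big\rangle=\mathcal B(\mathrm dz)\,\big\langle|\det CQ_z|^{p+\beta}\big\rangle,\tag{A1}$$

where $G$ is square and the averages are taken at fixed $z$.

Let $z'$ be the null vector of $C$. Complementary minors of a unitary matrix have equal moduli, so

$$|\det CQ_z|=\det(CC^\dagger)^{1/2}\,|\det Q_{z'}^\dagger Q_z|=\det(CC^\dagger)^{1/2}\,|z'^\dagger z| .$$

Substitution in eq. (A1) gives eq. (5).

Now take $\beta=2$. Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $j$ has mean square $j!=\int_0^\infty s^je^{-s}\mathrm ds$. Expanding the determinant in minors gives, for any square $B$,

$$\big\langle|\det(B+G)|^2\big\rangle=\int_0^\infty e^{-s}\det(B^\dagger B+s)\,\mathrm ds .\tag{A2}$$

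By Cramer's rule, $\det Q_z^\dagger(W+s)Q_z=\det(W+s)\,z^\dagger(W+s)^{-1}z$. Hence $\mu_0$ has density proportional to

$$\int_0^\infty e^{-s-z^\dagger Wz}\det(W+s)\;z^\dagger(W+s)^{-1}z\;\mathrm ds .\tag{A3}$$

To find the law of the right side of eq. (6), insert into the Gaussian integral over $g$ the identity

$$1=\int_0^\infty\delta\big(g^\dagger(W+s)^{-1}g-1\big)\,g^\dagger(W+s)^{-2}g\;\mathrm ds .$$

At fixed $s$, substitute $g=(W+s)^{1/2}z$. The Jacobian is $\det(W+s)$, and $|g|^2=z^\dagger Wz+s$ on the sphere. The result is again (A3).

## Appendix B: Derivation of eq. (8) for the Bingham measure

Let $\xi$ be standard normal in $\mathbb R^{\beta n}$, with expectation $\mathbb E$, and put $q=\xi^T\rho\xi-\operatorname{tr}\rho$. The vector $z=R^{1/2}\xi/\sqrt\beta$ has density proportional to $e^{-\beta z^\dagger(W+\eta)z/2}$. By eq. (3), $q=\beta\eta(|z|^2-1)$. Thus $\mathcal B$ is the law of $z$ conditioned on $q=0$:

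$$\langle\,\cdot\,\rangle_{\mathcal B}=\mathbb E[\,\cdot\;\delta(q)]\big/\mathbb E[\delta(q)] .$$

We show that, for small $\varepsilon$, eq. (8) holds under $\mathcal B$, with $\|P\|_p\lesssim_p\varepsilon$ and $\|E\|_p\lesssim_p\varepsilon^{3/2}$ for every finite $p$. Note that $D\ge1/\varepsilon$ is large.

Define

$$\rho'=(1-\Pi)\rho(1-\Pi),\qquad \hat y=(1-\Pi)\rho y,\qquad \ell=|\hat y|^2 .$$

The eigenvalues $\rho'_j$ lie in $[0,1]$, and $D'=\operatorname{tr}\rho'^2$ lies in $[D-2\tau,D]$. Gaussian integration over $(1-\Pi)\xi$ gives

$$\mathbb E[e^{i\theta q}\mid y]=\phi(\theta)\,e^{i\theta a-2\theta^2\ell_\theta},\tag{B1}$$

where

$$\phi(\theta)=\prod_j\frac{e^{-i\theta\rho_j'}}{(1-2i\theta\rho'_j)^{1/2}},\qquad \ell_\theta=\hat y^T(1-2i\theta\rho')^{-1}\hat y .$$

We have $\operatorname{Re}\ell_\theta\ge0$, $|\ell_\theta|\le\ell$ and $|\ell_\theta-\ell|\le2|\theta|\ell$. Therefore, for all real $\theta$ and all $y$,

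$$e^{i\theta a-2\theta^2\ell_\theta}=1+i\theta a-\theta^2\Big(\frac{a^2}2+2\ell\Big)+O\Big(|\theta|^3\big(|a|^3+|a|\ell+\ell\big)+\theta^4\ell^2\Big).\tag{B2}$$

The inequality $1+4\theta^2r\ge(1+4\theta^2)^r$ for $0\le r\le1$ gives

$$|\phi(\theta)|\le(1+4\theta^2)^{-D'/4}.\tag{B3}$$

Also $\log\phi=-D'\theta^2+O(D|\theta|^3)$, and hence

$$|\phi-e^{-D'\theta^2}|\lesssim D|\theta|^3(1+4\theta^2)^{-D'/4}.$$

It follows that

$$\int\theta^j\phi\,\mathrm d\theta=\int\theta^je^{-D'\theta^2}\mathrm d\theta+O(D^{-(j+2)/2})\quad(j\le2),\qquad \int|\theta^j\phi|\,\mathrm d\theta\lesssim D^{-(j+1)/2}\quad(j\le4).$$

Integrate eq. (B1) over $\theta$ using eq. (B2), and recall that $\|a\|_p\lesssim_p\sqrt\tau$ and $\|\ell\|_p\lesssim_p\tau$. The conditional density of $q$ at zero, given $y$, is

$$\frac1{2\pi}\Big(\int\phi\,\mathrm d\theta\Big)\Big[1-\frac{a^2}{4D}+\frac{\lambda a-\ell}{D}+E_0\Big],\qquad \|E_0\|_p\lesssim_p\varepsilon^{3/2},$$

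where $\lambda=O(1)$ is a real constant. The bracket has mean $1+O(\varepsilon)$ under $\mathcal G$. Dividing by this mean proves the claim.

We record two consequences for large $D$. First, taking $\Pi$ of rank one over $\mathbb F$, we have for every unit vector $\omega\in\mathbb F^n$

$$\langle|\omega^\dagger\xi|^j\rangle_{\mathcal B}\lesssim_j1,\qquad \langle|\omega^\dagger\xi|^{2\beta}\rangle_{\mathcal B}\gtrsim1 .\tag{B4}$$

Second, $S=|\rho\xi|^2/D$ satisfies

$$\mathcal B(S\le\tfrac12)\lesssim e^{-D/11}.\tag{B5}$$

To prove eq. (B5), take $\Pi=0$, which gives $\mathbb E\,\delta(q)\asymp D^{-1/2}$. The weight $e^{-DS/2}$ changes the covariance of $\xi$ to $(1+\rho^2)^{-1}$. Its total mass is $\det(1+\rho^2)^{-1/2}\le2^{-D/2}$, with the determinant taken on $\mathbb R^{\beta n}$.

Under the new Gaussian law, $q$ is a shifted quadratic form with weights $\rho_j/(1+\rho_j^2)\in[\rho_j/2,1]$. By the argument for eq. (B3), its density is $O(D^{-1/2})$. Hence $\langle e^{-DS/2}\rangle_{\mathcal B}\lesssim2^{-D/2}$, and Markov's inequality gives eq. (B5).

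## Appendix C: Derivation of eq. (8) for the chiral state

Let $\xi'$ correspond to $z'$ as $\xi$ does to $z$. Then $z'^\dagger z$ is a constant multiple of $(\rho\xi')^\dagger\xi$. Eq. (5) with $p=0$ becomes

$$\mu_0(\mathrm d\xi)\propto\mathcal B(\mathrm d\xi)\int|\omega^\dagger\xi|^\beta\,\pi(\mathrm d\xi'),\qquad \omega=\frac{\rho\xi'}{|\rho\xi'|},\tag{C1}$$

where $\pi$ is the probability measure proportional to $S(\xi')^{\beta/2}\mu_\beta(\mathrm d\xi')$.

**1. The direction $\omega$ is nearly orthogonal to the range of $\Pi$.** Put $r=|\Pi\omega|$. We claim that

$$\int r^4\,\mathrm d\pi\lesssim\varepsilon^2 .\tag{C2}$$

By eq. (5) with $p=\beta$, the density of $\mu_\beta$ relative to $\mathcal B$ is a mixture of functions $|\omega'^\dagger\xi'|^{2\beta}/\langle|\omega'^\dagger\xi'|^{2\beta}\rangle_{\mathcal B}$ with $|\omega'|=1$. By eq. (B4), its $L^2(\mathcal B)$ norm is $O(1)$. Every $\mu_\beta$-average is therefore bounded by a constant times the corresponding $L^2(\mathcal B)$ norm.

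Both $S$ and $|\Pi\rho\xi'|^2$ are sums of squares of linear forms. By eq. (B4) and Minkowski's inequality, their $L^p(\mathcal B)$ norms are $O_p(1)$ and $O_p(\tau)$ respectively. Since

$$r^4\le\frac{4|\Pi\rho\xi'|^4}{D^2}+\mathbf 1_{\{S\le1/2\}},$$

eq. (B5) gives $\int S^{\beta/2}r^4\,\mathrm d\mu_\beta\lesssim\varepsilon^2+e^{-D/22}\lesssim\varepsilon^2$. It also gives $\int S^{\beta/2}\mathrm d\mu_\beta\ge1/4$ for large $D$. This proves eq. (C2).

**2. Expansion at fixed $\omega$.** Enlarge the range of $\Pi$ by an orthogonal $\mathbb F$-line containing $(1-\Pi)\omega$. This multiplies $\varepsilon$ by at most three. Let $y'\in\mathbb F$ be the new coordinate, chosen so that

$$\omega^\dagger\xi=rh+\sqrt{1-r^2}\,y',$$

where $h$ is a coordinate of $y$ along a unit vector. By appendix B, the density of $(y,y')$ under $\mathcal B$, relative to the standard normal law, is $1+\tilde T+\tilde E$. Here $\tilde T=-\tilde a^2/4D+\tilde P$, and tildes refer to the enlarged projection.

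Let $\mathbb E'$ be the Gaussian average over $y'$, and put $c_\beta=\mathbb E'|y'|^\beta$. By eq. (C1), $f$ is proportional to the $\pi$-average of

$$J(y)=c_\beta^{-1}\,\mathbb E'\Big[\,\big|rh+\sqrt{1-r^2}\,y'\big|^\beta\,(1+\tilde T+\tilde E)\Big].$$

We treat the three terms in turn.

The first term contributes

$$1+\tfrac12r^2(|h|^2-\beta)+O\big(r^4(1+|h|^4)\big).$$

For $\beta=2$ this is exact without the error. For $\beta=1$ and $r\le1/2$ it follows from $\mathbb E'|x+y'|=c_1(1+x^2/2+O(x^4))$, valid for all real $x$. For $r>1/2$ it is trivial.

In the second term, replace the first factor by $|y'|^\beta$. The two factors differ by $O(r)$ in $L^4$, so the error is $O(r\varepsilon)$ in $L^2$. Now

$$\tilde a=a(y)+2y^T\rho y'+(\text{an even function of }y'),$$

and terms odd in $y'$ average to zero. What remains is $-a^2/4D$ plus a polynomial of degree at most two in $y$. That polynomial has norm $O(\varepsilon)$, because both $\tilde T$ and $a^2/4D$ have norms of this order.

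The third term is $O(\varepsilon^{3/2})$ in $L^2$, by Hölder's inequality. Altogether,

$$J=1-\frac{a^2}{4D}+P_\omega+E_\omega,\qquad \|P_\omega\|_2\lesssim\varepsilon+r^2,\quad \|E_\omega\|_2\lesssim\varepsilon^{3/2}+r\varepsilon+r^4,$$

with $\deg P_\omega\le2$.

**3. Average over $\omega$.** By eq. (C2), the $\pi$-averages of $r$, $r^2$ and $r^4$ are $O(\varepsilon^{1/2})$, $O(\varepsilon)$ and $O(\varepsilon^2)$. The average of $J$ therefore has the form (8), with total mass $1+O(\varepsilon)$. Normalization changes $P$ by a constant $O(\varepsilon)$ and $E$ by $O(\varepsilon^2)$. This proves eq. (8).

## Appendix D: Derivation of eqs. (12) and (15)

We may assume that $d$ is large, since the error bound in eq. (12) is otherwise trivial. Let $\Pi$ project on the $\mathbb F$-line through $R^{1/2}x$, so that $\varepsilon\asymp1/d$. The variable

$$U=\frac{|x^\dagger z|^2}{x^\dagger Rx}=\frac{|y|^2}{\beta}$$

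has density $p_\beta$ under $\mathcal G$, and $a=\beta b_x(U-1)$.

The law of $y$ is invariant under multiplication by a sign or phase. Averaging eq. (8) over this symmetry makes $P$ affine in $U$. The polynomial $L$ is orthogonal to $1$ and $U$ under $p_\beta$. Using the normalization to fix the constant term, we get

$$f=1-\frac{\beta b_x^2}{4d}L(U)+\alpha_1(U-1)+E,\qquad \alpha_1=O(1/d),\quad\|E\|_2\lesssim d^{-3/2}.\tag{D1}$$

Hence $m=\langle U\rangle=1+2\alpha_1/\beta+O(d^{-3/2})$. The density of $u=U/m$ is $m\,p_\beta(mu)f(mu)$. In $L^1$,

$$m\,p_\beta(mu)=p_\beta(u)\Big[1-\frac\beta2(m-1)(u-1)\Big]+O(d^{-2}).$$

The linear term cancels the one in eq. (D1), which gives eq. (12).

For eq. (15), integrate $U^2$ against eq. (D1), using

$$\int U^2L\,p_\beta\,\mathrm dU=\frac8{\beta^2}\Big(1+\frac2\beta\Big),\qquad \int U^2(U-1)\,p_\beta\,\mathrm dU=\frac4\beta\Big(1+\frac2\beta\Big).$$

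On division by $m^2$ the terms in $\alpha_1$ cancel again.

## Appendix E: Derivation of the lower bounds for bounded $d$

Fix $d_0$, and allow the constants in this appendix to depend on it. Let $d\le d_0$, let $x\in\ker C_0$ be a unit vector, and put $U=\eta|x^\dagger z|^2$. We show that, if $V$ has density $p_\beta$,

$$\mathrm{TV}(U,\sigma^2V)\gtrsim1\qquad\text{uniformly in }\sigma>0 .\tag{E1}$$

This supplies the remaining cases of eqs. (10) and (14).

**1. The tail of $U$ is lighter than exponential.** Split $\xi$ into $\xi_0=x^\dagger\xi$ and the orthogonal part $\xi_\perp$. Then $U=|\xi_0|^2/\beta$ and $q=|\xi_0|^2-\beta+q_\perp$. Under the Gaussian law, $q_\perp$ is centred with variance at most $2D$, and $\mathbb Ee^{-\lambda q_\perp}\le e^{\lambda^2D}$ for $\lambda\ge0$.

Under $\mathcal B$, the vector $\xi_\perp$ is Gaussian reweighted by $\chi(\beta-q_\perp)$, where $\chi$ is the $\chi^2_\beta$ density. The coordinate $\xi_0$ has modulus $\sqrt{\beta-q_\perp}$ and a uniform sign or phase.

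Eq. (C1) holds for all $d$. It shows that $\mu_0$ is a mixture of probability measures proportional to $|\omega^\dagger\xi|^\beta\mathcal B$. Thus

$$\mathbb P(U>T)\le\sup_{|\omega|=1}\frac{\mathbb E\big[\chi(\beta-q_\perp)\,|\omega^\dagger\xi|^\beta\,\mathbf 1_{\{q_\perp<-\beta(T-1)\}}\big]}{\mathbb E\big[\chi(\beta-q_\perp)\,|\omega^\dagger\xi|^\beta\big]},\tag{E2}$$

where $\xi_\perp$ is Gaussian and $\xi_0$ is as just described.

For $T\ge1$, the product $\chi(\beta-q_\perp)(1+|\xi_0|^2)$ is bounded on the event in the numerator. The Cauchy–Schwarz and Chernoff inequalities then bound the numerator by a constant times $e^{-(T-1)^2/8D}$.

For the denominator, Cantelli's and Chebyshev's inequalities give an $M\lesssim1$ such that the event $-M\le q_\perp\le\beta/2$ has probability $\gtrsim1$. On this event $\chi(\beta-q_\perp)\gtrsim1$ and $|\xi_0|^2\ge\beta/2$. Averaging over the sign of $\xi_0$ bounds $|\omega^\dagger\xi|^\beta$ from below by

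$$\max\big(|\omega_0\xi_0|,\;|\omega_\perp^\dagger\xi_\perp|\big)^\beta .$$

If $|\omega_0|^2\ge1/2$, the first entry is $\gtrsim1$. Otherwise $\omega_\perp^\dagger\xi_\perp$ is a Gaussian of variance $\gtrsim1$, and its modulus is $\gtrsim1$ on a part of the event carrying half its probability. In both cases the denominator is $\gtrsim1$. Hence

$$\mathbb P(U>T)\lesssim e^{-(T-1)^2/8D}\qquad(T\ge1).\tag{E3}$$

**2. $U$ is not concentrated near zero.** We use the comparison theorem of Śniady, together with its real version [14]:

*If square matrices $B,B'$ have ordered singular values satisfying $\sigma_j(B)\le\sigma_j(B')$ for all $j$, then Gaussian matrices $G,G'$ can be coupled so that $\sigma_j(B+G)\le\sigma_j(B'+G')$ for all $j$.*

It is stated there for distinct singular values, and the general case follows by a limit.

Rotate $x$ to the first basis vector. Then $C_0/\sqrt t=(0\,|\,B)$ with $B$ square, and

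$$|z_1|^{-2}=1+|(B+G)^{-1}g|^2\overset{\text{law}}{=}1+\sum_j\frac{|g_j|^2}{\sigma_j(B+G)^2}.$$

Compare $B\oplus0_m$ with $B\oplus K\mathbf 1_m$. As $K\to\infty$, the inverse of the second matrix plus its noise converges to $(B+G)^{-1}\oplus0_m$. It follows that $|z_1|^2$ stochastically dominates the intensity $|\tilde z_1|^2$ of the ensemble built from $B\oplus0_m$.

That ensemble has $\tilde d\ge m+1$. By eq. (3), its parameter $\tilde\eta>\eta$ satisfies $m/\tilde\eta\ge1/\eta-1/\tilde\eta$, so $\tilde\eta\le(m+1)\eta$. Since $\mathbb P(V\ge1)>0.3$, eq. (9) gives $\mathbb P(\tilde\eta|\tilde z_1|^2\ge1)\ge1/4$ for a large absolute $m$. Consequently

$$\mathbb P\big(U\ge1/(m+1)\big)\ge1/4 .\tag{E4}$$

**3. Comparison with $\sigma^2V$.** Choose $\sigma_0>0$ with $\mathbb P\big(\sigma_0^2V\ge1/(m+1)\big)\le1/8$. For $\sigma\le\sigma_0$, eq. (E4) gives a distance of at least $1/8$.

The tail of $V$ is exponential. By eq. (E3), there is therefore a $T$ depending only on $d_0$ such that $\mathbb P(U>T)\le\frac12\mathbb P(\sigma_0^2V>T)$. For $\sigma>\sigma_0$ the distance is then at least $\frac12\mathbb P(\sigma_0^2V>T)$. This proves eq. (E1).
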